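# The Minimax Coverage Error of Root-n Confidence Bounds for Optimal Dynamic Policies under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Austern and Syrgkanis showed that softmax smoothing gives asymptotically exact confidence intervals for the value of an optimal dynamic treatment regime, even when treatments tie. We determine how fast the coverage of any method can approach its nominal level. The model has two periods, bounded outcomes, linear blip effects of fixed dimension, and a margin exponent $\delta\in(0,1]$.

Every one-sided confidence bound of root-$n$ precision has worst-case coverage error at least of order $n^{-\delta/2}(\log n)^{-(1+\delta)/2}$, already in a trial with fair coins and one covariate. When the treatment probabilities and the constants of the model are known, we construct a randomized bound that attains this rate. It has the influence function of the softmax estimator whenever its outcome regressions are consistent. For $\delta=1$ the optimal error is thus of order $1/(\sqrt n\log n)$, while no deterministic temperature brings the softmax bound below order $n^{-1/6}$. For two-sided intervals that agree to first order with the Wald interval, the optimal exponent is $\delta$ rather than $\delta/2$.

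## 1 Introduction

A decision maker who considers replacing a treatment policy wants a lower confidence bound on what the best policy could achieve. The bound should fail as often as advertised. If it fails more often, useless interventions are adopted. If it fails less often, useful ones are missed.

We observe $n$ independent copies of $Z=(S_1,T_1,S_2,T_2,Y)$, with states $S_t$, discrete treatments $T_t$ and a final outcome $Y$. The target is the optimal value $V^*=\max_\pi \mathbb E\{Y^{(\pi)}\}$. It is not a differentiable function of the law of $Z$ when several treatments are optimal with positive probability.

Chen, Austern and Syrgkanis [1] replace each maximum in g-estimation by a softmax with temperature parameter $\beta$. They allow exact ties, but impose a density condition under which a positive gap of size at most $x$ has probability $O(x^\delta)$. Their estimator is asymptotically linear when $n^{1/(2+2\delta)}\ll\beta\ll n^{1/2}$, so its coverage error is $o(1)$.

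We ask how far this $o(1)$ can be improved. For one-sided bounds of root-$n$ precision, in the worst case over laws obeying the $O(x^\delta)$ condition, and with known treatment probabilities and model constants, the answer is
$$
\varepsilon_n:=n^{-\delta/2}(\log n)^{-(1+\delta)/2}.
$$
The lower bound covers all such procedures. In particular, no bootstrap or Edgeworth correction can restore, uniformly over this model, the $O(1/n)$ one-sided accuracy familiar from smooth problems. The softmax bound with a deterministic temperature misses $\varepsilon_n$ by a power of $n$, and this loss can be removed without changing the asymptotic variance.

## 2 Related Literature

Nonregularity at ties was identified by Robins [2]. Root-$n$ intervals that allow ties have been obtained by online estimation [3], subagging [4] and softmax smoothing [1]. Whitehouse, Chen, Austern and Syrgkanis [5] extend the softmax approach to nonparametric regressions, and Lu et al. [6] extend it to Markov decision processes. These works establish limiting coverage. We know of no earlier minimax rate for the coverage error in this problem. The criterion itself was studied for means by Hall and Jing [7] and for local polynomial regression by Calonico, Cattaneo and Farrell [8].

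The closest impossibility theorem is that of Hirano and Porter [9]. It excludes locally quantile-unbiased estimation at a point of nondifferentiability; see also Wei [10] for optimal values. It gives no rate, and its local alternatives turn a tie of fixed probability into a near tie, which a uniform margin condition forbids. Ponomarev and Semenova [11] study lower confidence bounds under a margin condition, with attention to their tightness. We borrow from [9] the idea of contrasting a smooth power function with a rough target. Our hard laws obey a uniform margin condition and have no ties.

The logarithmic gain in our upper bound has the same origin as in the estimation of nonsmooth functionals [12, 13]. The construction uses thresholding of estimated gaps [14], Whitney's extension theorem [15], a deconvolution kernel [16] and randomized debiasing [17].

## 3 The Model and the Coverage Criterion

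Let $S_2$ contain $(S_1,T_1)$, let $|Y|\le1$, and let each treatment take $K$ values, each with positive conditional probability. Define
$$
Q_2(s,\tau)=\mathbb E(Y\mid S_2=s,T_2=\tau),\qquad Q_1(s,\tau)=\mathbb E\{\max_{\tau'}Q_2(S_2,\tau')\mid S_1=s,T_1=\tau\}.
$$
Under sequential randomization, $V^*=\mathbb E\max_\tau Q_1(S_1,\tau)$. As in [1], the blip effects are linear:
$$
Q_1(s,\tau)-Q_1(s,0)=\theta_0^\top\phi_1(\tau,s),\qquad Q_2(s,\tau)-Q_2(s,0)=\psi_0^\top\phi_2(\tau,s).
$$
The features are known, with $\phi_t(0,s)=0$ and $\|\phi_t(\tau,s)-\phi_t(\tau',s)\|\le1$. A *design* consists of the features and the treatment probabilities.

Write $\vartheta=(\vartheta_1,\vartheta_2)\in\mathbb R^d$ for a candidate parameter and $\vartheta_0=(\theta_0,\psi_0)$ for the true one. The gap of treatment $\tau$ in period $t$ is
$$
\Delta_t(\tau;\vartheta_t)=\max_{\tau'}\vartheta_t^\top\{\phi_t(\tau',S_t)-\phi_t(\tau,S_t)\}.
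$$
It is 1-Lipschitz in $\vartheta_t$. Let $\Delta(\vartheta)$ be the smallest positive gap over $t$ and $\tau$, or $\infty$ if there is none. Let $R_t(\vartheta)$ be the average of $\phi_t(\tau,S_t)-\phi_t(T_t,S_t)$ over the treatments with gap zero, and let $\tilde\phi_t=\phi_t(T_t,S_t)-\mathbb E\{\phi_t(T_t,S_t)\mid S_t\}$. Stack the two periods into vectors $R(\vartheta)$ and $\tilde\phi$, and put
$$
U(\vartheta)=Y+\vartheta^\top R(\vartheta).
$$
We omit the argument when it is $\vartheta_0$. By the definition of $Q_t$, the conditional mean $M_t=\mathbb E(U\mid S_t,T_t)$ depends only on $S_t$. Moreover $|U|\le5$ and
$$
\mathbb EU=V^*,\qquad \mathbb E(\tilde\phi U)=0. \tag{1}
$$

The matrix $G=-\mathbb E(\tilde\phi R^\top)$ is block triangular, with diagonal blocks $\Sigma_t=\mathbb E(\tilde\phi_t\tilde\phi_t^\top)$. Set $a=(a_1,a_2)=G^{-\top}\mathbb ER$ and $W=1+a^\top\tilde\phi$, so that $\mathbb E(WR)=0$. In this notation the influence function of [1] is
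$$
\rho=WU-V^*-\sum_t a_t^\top\tilde\phi_tM_t=(M_1-V^*)+(1+a_1^\top\tilde\phi_1)(M_2-M_1)+W(U-M_2). \tag{2}
$$
Let $\sigma^2=\mathbb E\rho^2$.

**Definition 1 (Margin Class).** For a given design and constants $\delta\in(0,1]$, $H\ge1$ and $\kappa>0$, the class $\mathcal P$ consists of the laws above with $\Sigma_t\succeq\kappa I$, $\sigma^2\ge\kappa$ and
$$
P(\Delta\le x)\le Hx^\delta\quad\text{for all }x>0. \tag{3}
$$

Exact ties are unrestricted. The density condition of [1] implies (3), after a change of constant.

**Definition 2 (Coverage Error).** Fix $\alpha\in(0,1)$. For a lower confidence bound $L$, possibly randomized, let
$$
\operatorname{err}(L)=\sup_{P\in\mathcal P}\big|P(L\le V^*)-(1-\alpha)\big|.
$$
We say that $L$ has *precision* $w$ if $P(|L-V^*|\le w/\sqrt n)\ge1/2$ for all $P\in\mathcal P$.

Both undercoverage and overcoverage count as error. Some precision requirement is needed, since a coin toss between $-\infty$ and $+\infty$ can have error zero.

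## 4 Limits on the Accuracy of Inference

The negative results concern one elementary design $\mathcal D_0$. Both treatments are fair coin tosses, $S_1$ is constant, $S_2=(T_1,X)$ with $X\in[-1,1]$, and
$$
\phi_1(\tau)=\tau,\qquad \phi_2(\tau,S_2)=\tau\,(1,X)^\top/\sqrt2 .
$$
Whenever we use $\mathcal D_0$, we assume $H\ge8$ and $\kappa\le1/10$.

**Theorem 1 (Main Lower Bound).** *In the design $\mathcal D_0$, for every $w>0$ there is $c>0$ such that, for all large $n$, every bound $L$ of precision $w$ satisfies*
$$
\operatorname{err}(L)\ge c\,n^{-\delta/2}(\log n)^{-(1+\delta)/2}.
$$
*The same holds for confidence bounds on $\theta_0$.*

Taking $\alpha=1/2$ shows that every estimator of precision $w$ has worst-case median bias at least $c\varepsilon_n$. Its studentized version is therefore at Kolmogorov distance at least $c\varepsilon_n$ from the normal law, whatever standard error is used.

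For $\delta=1$ the laws in the proof also satisfy the density condition of [1], with fixed constants. For $\delta<1$, imposing that stronger condition weakens our bound by a factor $(\log n)^{1-\delta}$; see the end of Appendix B.2.

The softmax estimator has two errors on the root-$n$ scale. Near ties pull it down by about $\sqrt n\,\beta^{-1-\delta}$, and curvature at exact ties pushes it up by about $\beta/\sqrt n$. The next theorem shows that no deterministic temperature avoids both.

**Theorem 2 (Accuracy of Softmax).** *In the design $\mathcal D_0$, let $\hat V^\beta$ be the estimator of [1], supplied with the true regression functions. For every $z\in\mathbb R$ there is $c>0$ such that, for all large $n$ and all deterministic $\beta>0$,*
$$
\sup_{P\in\mathcal P}\big|P\{\sqrt n(\hat V^\beta-V^*)\le z\sigma\}-\Phi(z)\big|\ge c\,n^{-\delta/(4+2\delta)}.
$$

## 5 A Procedure That Attains the Lower Bound

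We evaluate a pilot policy and then estimate the bias that this incurs. The bias has kinks as a function of $\vartheta$, and ties of large probability make a direct bias correction too noisy. The key observation is that the bias agrees with a $C^{1,\delta}$ function, up to a controlled error, on the set of parameters compatible with (3). We estimate that function instead.

Assume that the design and $(\delta,H,\kappa)$ are known. Fix $0<\gamma\le\delta/\{12(d+3)\}$ and put
$$
h=n^{-1/2+\gamma},\qquad \ell=(c_0n\log n)^{-1/2},
$$
where $c_0>0$ is small enough in terms of $\gamma,\kappa,d$. Split the data into two folds of size $\lfloor n^{1-\gamma}\rfloor$ and a third fold containing the remaining $N_0$ observations. Denote their empirical means by $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\mathbb P_3',\mathbb P_3''$ refer to disjoint halves of the third fold, each of size $N_1=\lfloor N_0/2\rfloor$. If a step below is undefined, return zero.

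**Step 1: Pilot estimates.** Let $\hat\vartheta=(\hat\theta,\hat\psi)$, where
$$
\hat\psi=(\mathbb P_1\tilde\phi_2\tilde\phi_2^\top)^{-1}\mathbb P_1(\tilde\phi_2Y),\qquad 
\hat\theta=(\mathbb P_1\tilde\phi_1\tilde\phi_1^\top)^{-1}\mathbb P_1[\tilde\phi_1\{Y+\Delta_2(T_2;\hat\psi)\}].
$$
Define $\hat R$ like $R$, but average over the treatments whose gap under $\hat\vartheta$ is at most $h$. Put
$$
\hat G=-\mathbb P_1(\tilde\phi\hat R^\top),\quad \hat a=\hat G^{-\top}\mathbb P_1\hat R,\quad \hat W=1+\hat a^\top\tilde\phi,\quad \hat U=Y+\hat\vartheta^\top\hat R.
$$
Fit any estimates $\hat M_t(S_t)\in[-5,5]$ of $M_t$ on the first fold, and define the score
$$
D=\hat W\hat U-\sum_t\hat a_t^\top\tilde\phi_t\hat M_t .
$$

**Step 2: A smooth model of the bias.** On the second fold, compute the unbiased sample variance $\hat s^2$ and the sample skewness $\hat\mu_3$ of $D$, and the sample covariance $\hat\Omega$ of $\hat G^{-1}\tilde\phi\hat U$. Define
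$$
b(\vartheta)=\mathbb P_2[\hat W\{U(\vartheta)-\hat U\}],\qquad g(\vartheta)=\mathbb P_2\{\hat WR(\vartheta)\},
$$
$$
\Theta=\big\{\vartheta:\ \|\vartheta-\hat\vartheta\|\le h,\ \ \mathbb P_2\{\Delta(\vartheta)\le x\}\le2Hx^\delta\text{ for }x=\ell,2\ell,4\ell,\dots\big\}.
$$
Choose a maximal $\ell$-separated subset $\mathcal N$ of $\Theta$. Since $\Theta$ is semialgebraic, this can be done measurably. Let $F$ be the Whitney extension with values $b$ and gradients $g$ on $\mathcal N$, and let $F_0(\vartheta)=F(\vartheta)\mathbf 1\{\|\vartheta-\hat\vartheta\|\le2h\}$.

**Step 3: Deconvolution.** Let $\tilde\vartheta=\hat\vartheta+\hat G^{-1}\mathbb P_3''(\tilde\phi\hat U)$. Write $\mathcal Ff(\omega)=\int f(x)e^{-i\omega^\top x}dx$. Fix a real, even Schwartz function $k$ on $\mathbb R^d$ with integral one and with $\mathcal Fk$ supported in the unit ball. Set
$$
\tilde B=(2\pi)^{-d}\int\mathcal FF_0(\omega)\,\mathcal Fk(\ell\omega)\exp\Big(i\omega^\top\tilde\vartheta+\frac{\omega^\top\hat\Omega\omega}{2N_1}\Big)d\omega .
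$$

**Step 4: The bound.** Independently of the data and of each other, draw $J\sim\text{Bernoulli}(n^{-\gamma})$ and $\xi\sim N(0,1)$. Let $\Gamma=n^\gamma\,\mathbb E(\sqrt{N_J})/\sqrt{N_1}$ and $z=\Phi^{-1}(1-\alpha)$. Return
$$
\hat V=(1-J)\,\mathbb P_3D+J(\mathbb P_3'D+\Gamma\tilde B)+\frac{h\xi}{\sqrt n},\qquad 
\hat L=\hat V-\frac{\hat s}{\sqrt{N_J}}\Big\{z+\frac{\hat\mu_3(z^2-1)}{6\sqrt{N_J}}\Big\}.
$$
The correction is applied rarely and amplified, which preserves the asymptotic variance. The term in $\xi$ removes lattice effects.

**Theorem 3 (Main Upper Bound).** *For every known design there are constants $C,w$, depending only on $(\alpha,\delta,H,\kappa,d)$ and the tuning choices, such that for all large $n$ the bound $\hat L$ has precision $w$ and*
$$
\operatorname{err}(\hat L)\le C\,n^{-\delta/2}(\log n)^{-(1+\delta)/2}.
$$
*This requires no accuracy of $\hat M_t$. Along any sequence of laws in $\mathcal P$ for which $\|\hat M_t-M_t\|_2=o_p(1)$ for $t=1,2$,*
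$$
\sqrt n(\hat V-V^*)=n^{-1/2}\sum_{i=1}^n\rho(Z_i)+o_p(1),\qquad \hat s=\sigma+o_p(1).
$$

**Corollary 4 (Minimax Coverage Error).** *In the design $\mathcal D_0$, for every sufficiently large fixed $w$, the infimum of $\operatorname{err}(L)$ over bounds of precision $w$ is of exact order $\varepsilon_n$.*

The procedure serves to show that Theorem 1 is sharp. We make no claim about its performance at moderate sample sizes, and we do not prove an upper bound with estimated treatment probabilities.

## 6 Two-Sided Intervals

The errors in the two tails of an interval can partly cancel. For an interval $I$, let $\operatorname{err}(I)=\sup_{\mathcal P}|P(V^*\in I)-(1-\alpha)|$. Call $I$ *Wald-equivalent* along a sequence of laws if its endpoints are
$$
V^*+\frac1n\sum_{i=1}^n\rho(Z_i)\pm\frac{\Phi^{-1}(1-\alpha/2)\,\sigma}{\sqrt n}+o_p(n^{-1/2}).
$$
This is the first-order form of the interval in [1].

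**Theorem 5 (Two-Sided Coverage).**

*(a) In the design $\mathcal D_0$ there is a sequence $P_n\in\mathcal P$ such that every interval that is Wald-equivalent along it has $\operatorname{err}(I)\ge c\,n^{-\delta}(\log n)^{\delta-3}$ for all large $n$.*

*(b) For every known design, known $(\delta,H,\kappa)$ and every $\epsilon>0$, there is a randomized interval with $\operatorname{err}(I)=O(n^{-\delta+\epsilon})$. It is Wald-equivalent along every sequence for which the $\hat M_t$ are consistent in $L^2$.*

## Appendix A: Conventions

Constants $c,C>0$ do not depend on $n$ or on the law, and $n$ is large. An event is *typical* if its probability is $1-O(n^{-10})$, uniformly over the laws considered. We write $\mathbb P_n$ for the mean over the whole sample and put $\lambda=10\sqrt{\log n}$.

## Appendix B: Proofs of the Lower Bounds

### B.1 A Two-Parameter Family

Take $p=o(1)$ and a symmetric law $\nu$ on $[-1/16,1/16]$. Given $T_1=0$, let $X$ be uniform on $\{-1,1\}$. Given $T_1=1$, draw $X/4$ from $\nu$ with probability $p$, and otherwise let $X$ be uniform on $\{-1,1\}$. Under $P_{u,v}$, the outcome $Y\in\{-1,1\}$ has conditional mean
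$$
m_{u,v}=T_1\Big(\frac14+\frac v{\sqrt n}\Big)+\Big(T_2-\frac12\Big)\Big(\frac X4+\frac u{\sqrt n}\Big).
$$
For $|u|,|v|\le3\lambda$ we have $|m_{u,v}|\le1/2$. The second blip is $X/4+u/\sqrt n$, and the first is $\theta_0=V^*-1/8=1/4+o(1)$. If $V_0$ denotes the value under $P_{0,0}$, then
$$
\sqrt n(V^*-V_0)=v+f(u),\qquad f(u)=\frac{p\sqrt n}2\int\big(|x+u/\sqrt n|-|x|\big)\,d\nu(x). \tag{4}
$$

Here $\Sigma_1=1/4$ and $\Sigma_2=\operatorname{diag}(1,\mathbb EX^2)/8$. The last term of (2) gives $\sigma^2\ge\frac34\mathbb EW^2\ge\frac34$. All positive gaps exceed $1/8$, except possibly those produced by $\nu$. Hence $P_{u,v}\in\mathcal P$ if the probability of such a gap in $(0,x]$ is at most $x^\delta$ for every $x$.

The likelihood ratio of the sample with respect to $P_{0,0}$ is the polynomial
$$
\Lambda(u,v)=\prod_{i=1}^n\frac{1+Y_im_{u,v}(Z_i)}{1+Y_im_{0,0}(Z_i)}.
$$
Let $\mathbb E_0$ denote expectation under $P_{0,0}$, including any auxiliary randomness.

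**Lemma 6 (Complex Growth).** *For complex $u,v$ with real parts in $[-3\lambda,3\lambda]$,*
$$
\mathbb E_0|\Lambda(u,v)|\le\exp\{(\operatorname{Im}u)^2/2+2(\operatorname{Im}v)^2\}.
$$

*Proof.* For $x\ge1/2$ we have $|x+iy|\le x+y^2$. Each observation therefore contributes the factor
$$
\tfrac12\mathbb E\big(|1+m_{u,v}|+|1-m_{u,v}|\big)\le1+(|\operatorname{Im}u|/2+|\operatorname{Im}v|)^2/n.\qquad\square
$$

**Lemma 7 (High Frequencies).** *If $A$ is entire and $|A(x+iy)|\le C\exp(y^2/2-\lambda y/2)$ for $|x|\le\lambda$ and $0\le y\le\lambda/6$, then $\int_{-\lambda}^\lambda A(u)e^{-u^2}du=O(n^{-4})$.*

*Proof.* Move the contour to the other three sides of this rectangle. The integrand is bounded by $C\exp(3y^2/2-\lambda y/2-x^2)$. The top contributes $O(e^{-\lambda^2/24})$, and the vertical sides contribute $O(\lambda e^{-\lambda^2})$. $\square$

### B.2 Proof of Theorem 1

Put $r=1/(\lambda\sqrt n)$ and $p=r^\delta$, and let $\nu$ be uniform on $[-r,r]$. The probability of a gap in $(0,x]$ produced by $\nu$ is at most $p\min(1,x/r)\le x^\delta$, so the family lies in $\mathcal P$. With $\zeta$ uniform on $[-1,1]$, (4) becomes
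$$
f(u)=\frac p\lambda f_*(\lambda u),\qquad f_*(x)=\tfrac12\big(\mathbb E|x+\zeta|-\mathbb E|\zeta|\big)\in[0,|x|/2].
$$

Let $\varepsilon=\operatorname{err}(L)$ and $L'=\sqrt n(L-V_0)$. Fix a smooth probability density $q$ that is supported in $[-2w,2w]$ and positive on $[-w,w]$. Define the polynomial
$$
\Pi(u,s)=\int q(y)\,\mathbb E_0\big[\mathbf 1\{L'\le y\}\Lambda(u,y-s)\big]dy .
$$
Under $P_{u,y-f(u)}$ the rescaled value in (4) equals $y$. Therefore
$$
|\Pi(u,f(u))-(1-\alpha)|\le\varepsilon\qquad(|u|\le\lambda). \tag{5}
$$

*Precision forces a positive slope.* Integration by parts in $y$ gives
$$
b_0:=\partial_s\Pi(0,0)=\mathbb E_0\{q(L')\Lambda(0,L')\}+\int q'(y)P_{0,y}(L'\le y)\,dy,
$$
where the first integrand is zero outside the support of $q$. Since $\int q'=0$, the second term is $O(\varepsilon)$.

For the first term, write $\Lambda(0,y)=\prod_i(1+ye_i/\sqrt n)$, where the $e_i$ are independent, centered and bounded by $2$. By Chebyshev's inequality, $|n^{-1/2}\sum_i e_i|\le4$ with probability at least $3/4$. On that event $\log\Lambda(0,y)\ge-4w-4w^2$ for all $|y|\le w$. Also $|L'|\le w$ with probability at least $1/2$. So the first term is at least a positive constant depending only on $w$.

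If $\varepsilon$ exceeds a small constant there is nothing to prove. We may therefore assume $b_0\ge c$.

*Linearization.* By Lemma 6 and Cauchy's estimates, the second derivatives of $\Pi$ are bounded for real $|u|\le\lambda$ and $|s|\le1$. Put $A(u)=\Pi(u,0)-(1-\alpha)$. Since $0\le f(u)\le p|u|$, (5) gives
$$
|A(u)+b_0f(u)|\le\varepsilon+Cpu^2\qquad(|u|\le\lambda). \tag{6}
$$

*A filter that removes $A$ and detects $f$.* Let
$$
k_*(x)=\Big(\frac{\sin(x/8)}{x/8}\Big)^4,\qquad \chi(u)=\lambda e^{i\lambda u}k_*(\lambda u)e^{-u^2}.
$$
We have $|k_*(x+iy)|\le e^{|y|/2}$. Lemmas 6 and 7 therefore give $\int_{-\lambda}^\lambda A\chi=O(\lambda n^{-4})$. By dominated convergence,
$$
\int_{-\lambda}^\lambda f\chi=\frac p\lambda\{I_*+o(1)\},\qquad I_*=\int f_*(x)\cos(x)k_*(x)\,dx .
$$

To see that $I_*\ne0$, use the representation
$$
f_*(x)=\frac1{2\pi}\int(1-\cos\omega x)\frac{\sin\omega}{\omega^3}\,d\omega .
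$$
The transform $\mathcal Fk_*$ is nonnegative, nonzero and supported in $[-1/2,1/2]$. Fubini's theorem yields
$$
I_*=-\frac1{2\pi}\int_{1/2}^{3/2}\mathcal Fk_*(\omega-1)\frac{\sin\omega}{\omega^3}\,d\omega<0 .
$$

Finally, $\int|\chi|=O(1)$ and $\int u^2|\chi|=O(\lambda^{-2})$. Integrating (6) against $\chi$ gives
$$
c\,p/\lambda\le C\big(\varepsilon+p/\lambda^2+\lambda n^{-4}\big).
$$
Hence $\varepsilon\ge cp/\lambda=c\,n^{-\delta/2}\lambda^{-1-\delta}$. Since $\theta_0=V^*-1/8$ throughout the family, the claim for $\theta_0$ follows as well. $\square$

*The density condition.* The small gaps have density at most $p/r$, which equals one when $\delta=1$. For $|u|\le\lambda$ they are at most $2\lambda/\sqrt n$. When $\delta<1$, the smaller choice $p=r(2\lambda/\sqrt n)^{\delta-1}$ thus makes their density at most $x^{\delta-1}$. The same proof then gives $\varepsilon\ge c\,n^{-\delta/2}(\log n)^{-(3-\delta)/2}$.

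### B.3 Proof of Theorem 5(a)

Let the measure $p\nu$ have density
$$
\tfrac14(\lambda/\sqrt n)^{\delta-1}\{1+\cos(\lambda\sqrt n\,x)\}\qquad(|x|\le\lambda/\sqrt n),
$$
and take $P_n=P_{0,0}$. For $|u|\le\lambda$, the small gaps are at most $2\lambda/\sqrt n$ and have density at most $(2\lambda/\sqrt n)^{\delta-1}$. So these laws lie in $\mathcal P$. Differentiating (4) twice, and using $f(0)=f'(0)=0$, gives
$$
f(u)=f_0(u)-\eta\cos\lambda u,\qquad f_0(u)=\eta(1+\lambda^2u^2/2),\qquad \eta=\tfrac14n^{-\delta/2}\lambda^{\delta-3}.
$$
Now define $\Pi(u,s)=\mathbb E_0[\mathbf 1\{V_0\in I\}\Lambda(u,-s)]$. Then (5) holds with $\varepsilon=\operatorname{err}(I)$.

At $P_{0,0}$ we have $W=2T_1+a_2^\top\tilde\phi_2$, and the first coordinate of $a_2$ vanishes by symmetry. Thus $\mathbb E_0(WT_1)=1$ and $\mathbb E_0\{W(T_2-\frac12)\}=0$. The function $\rho$ of this law is affine in $Y$ with slope $W$, so its mean under $P_{u,v}$ is $v/\sqrt n$.

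For fixed real $(u,v)$, the moment $\mathbb E_0\Lambda(u,v)^2$ is bounded, so the laws are contiguous. Since $\sigma$ is bounded above and below, we may argue along subsequences on which it converges. Wald-equivalence and the central limit theorem give
$$
\Pi(u,s)\to\Phi(z+s/\sigma)-\Phi(-z+s/\sigma),\qquad z=\Phi^{-1}(1-\alpha/2),
$$
for all real $u,s$. By Lemma 6 and Vitali's theorem, derivatives converge locally uniformly too.

Put $A_j(u)=(\partial_s^j\Pi)(u,f_0(u))$ for $j=0,1,2$. Then $A_2(u)\to-2z\Phi'(z)/\sigma^2$. On the rectangle of Lemma 7 we have $f_0=o(1)$, so $|A_j(x+iy)|\le Ce^{y^2/2}$ there. Taylor expansion in (5) gives
$$
A_0(u)-(1-\alpha)-\eta A_1(u)\cos\lambda u+\tfrac12\eta^2A_2(u)\cos^2\lambda u=O(\varepsilon+\eta^3).
$$
Multiply by $e^{2i\lambda u-u^2}$ and integrate over $[-\lambda,\lambda]$. Lemma 7 removes every term containing $e^{ij\lambda u}$ with $j\ge1$. What remains is
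$$
\frac{\eta^2}8\int_{-\lambda}^\lambda A_2(u)e^{-u^2}du=O(\varepsilon+\eta^3+n^{-4}).
$$
The integral is bounded away from zero by dominated convergence. Hence $\varepsilon\ge c\eta^2$. $\square$

### B.4 Proof of Theorem 2

Put $\beta_*=n^{1/(2+\delta)}$, $r_n=\beta_*/\sqrt n=n^{-\delta/(4+2\delta)}$ and $\iota=\sqrt{\log n/n}$. We use two laws in $\mathcal P$.

* If $\beta\ge\beta_*$, let $X$ be an independent uniform sign, and let $Y\in\{-1,1\}$ have conditional mean $T_1/4$.
* If $\beta<\beta_*$, use $P_{0,0}$ from Appendix B.1, with $\nu$ uniform on $[-1/\beta_*,1/\beta_*]$ and $p=\beta_*^{-\delta}$.

The softmax of $0$ and $x$ is $x/2+G_\beta(x)$, where $G_\beta(x)=(x/2)\tanh(\beta x/2)$. This function is 1-Lipschitz in $x$ and increases in $\beta$ to $G_\infty(x)=|x|/2$.

Let $\hat\gamma_2(X)$ be the fitted second-period blip. Its error is typically $O(\iota)$, uniformly in $X$. The pseudo-outcome is
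$$
Y^\beta=Y-(T_2-\tfrac12)\hat\gamma_2(X)+G_\beta(\hat\gamma_2(X)).
$$
Let $\bar Y_j^\beta$ be its sample mean in the arm $T_1=j$. Let $m$ be its population mean with $\hat\gamma_2$ held fixed, and put $e=\mathbb P_nT_1-\frac12$. The estimators of [1] are
$$
\hat\theta^\beta=(1-4e^2)(\bar Y_1^\beta-\bar Y_0^\beta)+4e(\mathbb P_nY^\beta-m),\qquad 
\hat V^\beta=\mathbb P_nY^\beta-e\hat\theta^\beta+G_\beta(\hat\theta^\beta).
$$
Typically $e$ and $\mathbb P_nY^\beta-m$ are $O(\iota)$, and $\hat\theta^\beta\ge1/8$. Consequently, with constants independent of $\beta$,
$$
\hat V^\beta=\bar Y_1^\beta-\{G_\infty(\hat\theta^\beta)-G_\beta(\hat\theta^\beta)\}+O(\iota^2). \tag{7}
$$
Note that $\bar Y_1^\beta$ increases in $\beta$ and that $\sqrt n\,\iota^2=o(r_n)$.

*The case $\beta\ge\beta_*$.* The term in braces in (7) is exponentially small. Here $\rho=2T_1(Y-\frac14)$, and typically
$$
\hat V^\beta-V^*\ge\mathbb P_n\rho+\tfrac13G_{\beta_*}(\hat\gamma_2(1))-O(\iota^2).
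$$
Also, typically, $\sqrt n\,\hat\gamma_2(1)=\{1+o(1)\}\Xi$, where
$$
\Xi=8\sqrt n\,\mathbb P_n\big[(T_2-\tfrac12)(Y-T_1/4)\mathbf 1\{X=1\}\big].
$$
When $\Xi\ge2$, we then have $\sqrt n\,G_{\beta_*}(\hat\gamma_2(1))\ge cr_n$.

The pair $(\sqrt n\,\mathbb P_n\rho,\Xi)$ is a normalized sum of bounded independent vectors with uncorrelated, nondegenerate coordinates. By the bivariate Berry–Esseen theorem [18], its rectangle probabilities are Gaussian up to $O(n^{-1/2})$. In particular,
$$
P(z\sigma-cr_n<\sqrt n\,\mathbb P_n\rho\le z\sigma,\ \Xi\ge2)\ge c'r_n.
$$
The probability in the theorem is therefore at most $\Phi(z)-c''r_n$.

*The case $\beta<\beta_*$.* By (7), typically $\hat V^\beta\le\bar Y_1^{\beta_*}+O(\iota^2)$. Typically a fraction at least $p/4$ of the treated arm has its second-period gap in $[1/(2\beta_*),1/\beta_*]$. Since $\iota\beta_*\to0$, it follows that $\bar Y_1^{\beta_*}\le\bar Y_1^\infty-cp/\beta_*$.

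Now linearize $\bar Y_1^\infty$ in the fitted blip. Sign changes affect a fraction $O(p\beta_*\iota)$ of the sample, each by $O(\iota)$. Hence typically
$$
\bar Y_1^\infty=V^*+\mathbb P_n\rho+O(\iota^2+p\beta_*\iota^2)=V^*+\mathbb P_n\rho+o(p/\beta_*).
$$
Since $\sqrt n\,p/\beta_*=r_n$, the Berry–Esseen theorem shows that the probability in the theorem is at least $\Phi(z)+cr_n$. $\square$

## Appendix C: Proofs of the Upper Bounds

Expectations of fitted functions are taken over a new observation, with the first fold held fixed. Let $B=\mathbb E\{\hat W(U-\hat U)\}$. By (1), $\mathbb ED=V^*-B$. Let $s^2$, $\mu_3$ and $\Omega$ be the population counterparts of $\hat s^2$, $\hat\mu_3$ and $\hat\Omega$.

**Lemma 8 (Pilot Accuracy).** *For a typical first fold, $\|\hat\vartheta-\vartheta_0\|\le h$, and*
$$
\|\hat G-G\|+\|\hat a-a\|=O(h^\delta),\qquad |B|+\|\mathbb E\tilde\vartheta-\vartheta_0\|=O(h^{1+\delta}).
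$$
*Moreover $D$ and $\hat G^{-1}\tilde\phi\hat U$ are bounded by a constant, and $s^2\ge\kappa/2$.*

*Proof.* The model gives $\mathbb E(\tilde\phi_2Y)=\Sigma_2\psi_0$ and $\mathbb E[\tilde\phi_1\{Y+\Delta_2(T_2;\psi_0)\}]=\Sigma_1\theta_0$. Hoeffding's inequality and the Lipschitz property of the gaps then give the first claim.

If $\Delta>2h$, the treatments selected in Step 1 are exactly the optimal ones. In every case their true gaps are at most $2h$. Thus, pointwise,
$$
\hat R-R=O(1)\mathbf 1\{\Delta\le2h\},\qquad 
\hat U-U=(\hat\vartheta-\vartheta_0)^\top R+O(h)\mathbf 1\{\Delta\le2h\}. \tag{8}
$$
The indicator has mean $O(h^\delta)$, and typically so does its empirical mean. The sampling error of each fixed bounded function is typically at most $h\le h^\delta$. Since $\|G^{-1}\|\le C$, the bounds on $\hat G$ and $\hat a$ follow, as does the boundedness claim.

In particular $\mathbb E(\hat WR)=O(h^\delta)$, so (8) gives $B=O(h^{1+\delta})$. By (1) and (8),
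$$
\mathbb E\tilde\vartheta=\hat\vartheta-\hat G^{-1}G(\hat\vartheta-\vartheta_0)+O(h^{1+\delta})=\vartheta_0+O(h^{1+\delta}).
$$
Finally,
$$
D=V^*+\rho+\sum_ta_t^\top\tilde\phi_t(M_t-\hat M_t)+O(h^\delta). \tag{9}
$$
The sum is centered, and it is orthogonal to each of the three terms on the right of (2). Hence $s\ge\sigma-O(h^\delta)$. $\square$

We use Whitney's theorem in the following form [15, Chapter VI, Theorem 4]. Suppose that $b$ and $g$ are bounded by $C$ on a closed set $\mathcal N\subset\mathbb R^d$, and that for all $\vartheta,\vartheta'\in\mathcal N$,
$$
\|g(\vartheta')-g(\vartheta)\|\le C\|\vartheta'-\vartheta\|^\delta,\qquad 
|b(\vartheta')-b(\vartheta)-g(\vartheta)^\top(\vartheta'-\vartheta)|\le C\|\vartheta'-\vartheta\|^{1+\delta}.
$$
Then the extension $F$ satisfies $F=b$ and $\nabla F=g$ on $\mathcal N$. Its gradient is $\delta$-Hölder on $\mathbb R^d$, with a constant depending only on $C,d,\delta$.

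**Lemma 9 (Smoothness on the Margin Set).** *For typical first and second folds, $\sup|F_0|=O(h^{1+\delta})$ and $F_0(\vartheta_0)=b(\vartheta_0)+O(\ell^{1+\delta})$. Moreover, for all $y\in\mathbb R^d$,*
$$
|F_0(\vartheta_0+y)-F_0(\vartheta_0)-\nabla F(\vartheta_0)^\top y|\le C\|y\|^{1+\delta}. \tag{10}
$$

*Proof.* Only $O(\log n)$ of the constraints defining $\Theta$ are nontrivial, and $n^{1-\gamma}\ell^\delta$ grows like a power of $n$. The multiplicative Chernoff bound and (3) show that typically $\vartheta_0\in\Theta$.

Take $\vartheta,\vartheta'\in\Theta$ at distance $x$. A treatment that is optimal under one of them has gap at most $x$ under the other. So $R(\vartheta)=R(\vartheta')$ unless $\min\{\Delta(\vartheta),\Delta(\vartheta')\}\le x$. That event has $\mathbb P_2$-probability at most $8H(x\vee\ell)^\delta$. Also
$$
U(\vartheta')-U(\vartheta)-(\vartheta'-\vartheta)^\top R(\vartheta)=\vartheta'^\top\{R(\vartheta')-R(\vartheta)\}\in[0,2x].
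$$
Since $\hat W$ is bounded, we obtain
$$
\|g(\vartheta')-g(\vartheta)\|\le C(x\vee\ell)^\delta,\qquad 
|b(\vartheta')-b(\vartheta)-g(\vartheta)^\top(\vartheta'-\vartheta)|\le Cx(x\vee\ell)^\delta. \tag{11}
$$

Distinct points of $\mathcal N$ have $x\ge\ell$, so Whitney's theorem applies. Some point of $\mathcal N$ lies within $\ell$ of $\vartheta_0$. Expanding $F$ there and using (11) gives
$$
F(\vartheta_0)=b(\vartheta_0)+O(\ell^{1+\delta}),\qquad \nabla F(\vartheta_0)=g(\vartheta_0)+O(\ell^\delta).
$$
Typically $g(\vartheta_0)=O(h^\delta)$, by Hoeffding's inequality, and then $b(\vartheta_0)=O(h^{1+\delta})$ by (8). Since $\ell\le h$, this bounds $F$ by $Ch^{1+\delta}$ on the support of $F_0$.

For $\|y\|\le h$, the truncation has no effect and (10) follows from the Hölder bound. For $\|y\|>h$, each of the three terms in (10) is $O(\|y\|^{1+\delta})$. $\square$

**Lemma 10 (Bias Estimation).** *Given typical first and second folds,*
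$$
\sqrt n\,\Gamma|\tilde B|\le Cn^{-\delta/3}\quad\text{surely},\qquad \mathbb E\tilde B=b(\vartheta_0)+O(\ell^{1+\delta}).
$$

*Proof.* By Lemma 9,
$$
\int|\mathcal FF_0(\omega)\mathcal Fk(\ell\omega)|\,d\omega\le Ch^{1+\delta}(h/\ell)^d\le Cn^{-(1+\delta)/2+(2+2d)\gamma}. \tag{12}
$$
The matrix $\hat\Omega$ is bounded. For small $c_0$, we therefore have $\exp\{\omega^\top\hat\Omega\omega/(2N_1)\}\le n^\gamma$ on $\|\omega\|\le1/\ell$. Also $\Gamma\le Cn^\gamma$ and $(4+2d)\gamma\le\delta/6$. This proves the first claim.

The vector $\tilde\vartheta$ is an average of $N_1$ bounded independent vectors. So for $\|\omega\|\le1/\ell$,
$$
\mathbb Ee^{i\omega^\top\tilde\vartheta}=\exp\Big\{i\omega^\top\mathbb E\tilde\vartheta-\frac{\omega^\top\Omega\omega}{2N_1}+O(\|\omega\|^3/n^2)\Big\}.
$$
Typically $\|\hat\Omega-\Omega\|=O(h)$. Together with Lemma 8, this gives
$$
\mathbb E\exp\Big(i\omega^\top\tilde\vartheta+\frac{\omega^\top\hat\Omega\omega}{2N_1}\Big)=e^{i\omega^\top\vartheta_0}+O(n^{-\delta/2+3\gamma}).
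$$
By (12) and Fourier inversion,
$$
\mathbb E\tilde B=\int F_0(\vartheta_0-\ell y)k(y)\,dy+O(n^{-1/2-5\delta/6}).
$$
The last error is $o(\ell^{1+\delta})$. Since $k$ is even, (10) shows that the integral is $F_0(\vartheta_0)+O(\ell^{1+\delta})$. Lemma 9 completes the proof. $\square$

**Lemma 11 (Smoothed Edgeworth Expansion).** *Let $X_i$ be independent and identically distributed, with $|X_i|\le C$, mean zero, variance one and third moment $\mu_3$. Let $N\asymp n$ and $h'\asymp h$, and let $\xi$ be an independent standard normal variable. Uniformly in $x$,*
$$
P\Big(N^{-1/2}\sum_{i=1}^NX_i+h'\xi\le x\Big)=\Phi(x)-\frac{\mu_3(x^2-1)}{6\sqrt N}\Phi'(x)+O(h^2).
$$

*Proof.* For $|\omega|\le c\sqrt N$, expand the logarithm of the characteristic function of $N^{-1/2}\sum_iX_i$. That characteristic function differs from $e^{-\omega^2/2}\{1+\mu_3(i\omega)^3/(6\sqrt N)\}$ by at most $CN^{-1}(\omega^4+\omega^6)e^{-\omega^2/4}$.

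Convolve both the distribution and its expansion with the law of $h'\xi$. The factor $e^{-h'^2\omega^2/2}$ makes the range $|\omega|>c\sqrt N$ negligible, so Fourier inversion bounds the difference by $O(1/N)$. The convolution changes the expansion by $O(h^2)$, because its second derivative is bounded. $\square$

### Proof of Theorem 3

Fix a typical first fold. For a typical second fold, $\hat s-s$ and $\hat\mu_3-\mu_3$ are $O(h)$. Condition also on $J$ and, when $J=1$, on the half-sample used for $\tilde B$.

The event $\hat L\le V^*$ says that a variable of the form in Lemma 11, with $N=N_J$, is at most
$$
\frac{\hat s}s\Big\{z+\frac{\hat\mu_3(z^2-1)}{6\sqrt{N_J}}\Big\}+x_J,\qquad x_J=\frac{\sqrt{N_J}}s(B-J\Gamma\tilde B).
$$
Lemmas 8 and 10 give $|x_J|\le Cn^{-\delta/3}$. Apply Lemma 11 and expand around $z$. The skewness terms cancel, and the conditional coverage is
$$
1-\alpha+\Phi'(z)\Big\{z\,\frac{\hat s^2-s^2}{2s^2}+x_J\Big\}+O(n^{-2\delta/3}). \tag{13}
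$$

Average over $J$ and $\tilde B$. By the choice of $\Gamma$ and Lemma 10, the mean of $x_J$ is
$$
\frac{\mathbb E\sqrt{N_J}}s\,(B-\mathbb E\tilde B)=\frac{\mathbb E\sqrt{N_J}}s\{B-b(\vartheta_0)\}+O(\sqrt n\,\ell^{1+\delta}).
$$
Now average over the second fold. Both $B-b(\vartheta_0)$ and $\hat s^2-s^2$ are bounded and have mean zero. Restricting them to typical second folds changes their means by $O(n^{-10})$. The coverage error is therefore
$$
O(\sqrt n\,\ell^{1+\delta}+n^{-2\delta/3})=O(\varepsilon_n).
$$

The precision claim follows from Chebyshev's inequality, since $s$, $\hat s$, $\hat\mu_3$ and $x_J$ are typically bounded.

For asymptotic linearity, note that $P(J=1)\to0$, $N_0/n\to1$ and $\sqrt nB=o_p(1)$. If the $\hat M_t$ are consistent, (9) gives $\|D-V^*-\rho\|_2=o_p(1)$. Chebyshev's inequality, conditionally on the first fold, then gives the stated expansion. Also $\hat s=s+o_p(1)=\sigma+o_p(1)$. $\square$

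### Proof of Theorem 5(b)

Run the procedure with $\gamma\le\epsilon/4$ and with $J$ set to zero. Report $\hat V\pm z\hat s/\sqrt{N_0}$, where now $z=\Phi^{-1}(1-\alpha/2)$.

Typically $x_0=\sqrt{N_0}B/s=O(n^{-\delta/2+2\gamma})$. Apply Lemma 11 at the two points $x_0\pm z\hat s/s$. The skewness term is even in $x$, so it contributes $O(|x_0|/\sqrt n)$. The Gaussian probability of the interval is even in $x_0$, so it has no linear term in $x_0$. The conditional coverage is thus
$$
1-\alpha+z\Phi'(z)\frac{\hat s^2-s^2}{s^2}+O(n^{-\delta+4\gamma}).
$$
Averaging over the second fold gives the bound. Wald-equivalence follows as in the last paragraph of the previous proof. $\square$

## References

[1] Q. Chen, M. Austern and V. Syrgkanis. Inference on optimal dynamic policies via softmax approximation. arXiv:2303.04416, 2023.

[2] J. M. Robins. Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*, 2004.

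[3] A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 2016.

[4] C. Shi, W. Lu and R. Song. Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research* 21, 2020.

[5] J. Whitehouse, Q. Chen, M. Austern and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, revised 2026.

[6] N. Lu, E. Lee, R. Ao, D. Simchi-Levi and J. Lu. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.

[7] P. Hall and B.-Y. Jing. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Annals of Statistics* 23, 1995.

[8] S. Calonico, M. D. Cattaneo and M. H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2022.

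[9] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica* 80, 2012.

[10] H. Wei. Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809, 2025.

[11] K. Ponomarev and V. Semenova. On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443, 2024.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

[13] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 2011.

[14] E. E. M. Moodie and T. S. Richardson. Estimating optimal dynamic regimes: correcting bias under the null. *Scandinavian Journal of Statistics* 37, 2010.

[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

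[16] L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics* 21, 1990.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.

[18] F. Götze. On the rate of convergence in the multivariate CLT. *Annals of Probability* 19, 1991.
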